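# Hellinger GANs and the latent dimension: sharp rates for deep generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theorems for Generative Adversarial Networks (GANs) are usually stated at the rate $n^{-1/2}$. We show that, for deep generators on a spherical latent space, this is the right rate only when the latent dimension $d'$ exceeds the data dimension $d$ by at least four. For almost every tanh network of any depth, the output distribution determines all the weights, up to the symmetries of the architecture. The local minimax rate for the weights is $n^{-2}$, $n^{-1}$, $n^{-2/3}$, $(n\log n)^{-1/2}$ or $n^{-1/2}$, according as $d'-d$ is $0$, $1$, $2$, $3$ or at least $4$. If $d'<d$, the weights can be recovered exactly. A GAN with a Hellinger-type loss and an ordinary ReLU discriminator attains the five rates up to logarithmic factors, and converges faster than any power of $n$ when $d'<d$. A small fraction $\varepsilon$ of outliers causes no asymptotic bias when $d'<d$, and a bias of the optimal order $\varepsilon^2$ when $d'=d$.

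**Keywords:** Generative Adversarial Networks, Hellinger distance, Identifiability, Non-regular estimation, Robustness.

## 1 Introduction

A deep generative model describes a distribution on $\mathbb R^d$ as the law $Q_\theta$ of $G_\theta(Z)$, where $G_\theta$ is a neural network and $Z$ is a latent variable of dimension $d'$. GANs (Goodfellow et al., 2014) fit $\theta$ without a likelihood, by training the generator against a classifier. A GAN is therefore an estimator in a parametric model, and the first questions are whether the parameter is identified and how accurately it can be estimated.

The existing asymptotic theory works at the rate $n^{-1/2}$. Biau et al. (2020) proved a central limit theorem for the original GAN. Shen et al. (2022) and Kaji et al. (2023) showed that adversarial estimators can match maximum likelihood when the Fisher information is finite. Other results bound the distance between distributions rather than the error in the weights (Liang, 2021; Schreuder et al., 2021). On the side of robustness, Gao et al. (2019) obtained optimal rates under contamination for Gaussian and elliptical families. Saraceno, Vidyashankar and Agostinelli (2025) proposed bounded Hellinger-type losses, with a $\sqrt n$ limit theorem and an influence function for smooth generators with $d'\ll d$.

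For an actual deep generator, these limit theorems leave two questions open. The first is identifiability, which they assume. A generic tanh network is determined by its input–output map (Sussmann, 1992; Fefferman, 1994), but a GAN never sees the inputs, and an unrestricted nonlinear generator is not identified (Hyvärinen and Pajunen, 1999). Positive results use auxiliary variables (Khemakhem et al., 2020), piecewise affine maps with an injectivity condition (Kivva et al., 2022), or one-layer and polynomial generators (Wu et al., 2019; Chen et al., 2023). The second is whether $n^{-1/2}$ is the right rate, since a smooth generator need not produce a smooth density.

We answer both questions for tanh networks of any depth on a spherical latent space. For almost every choice of weights, the support of $Q_\theta$ alone determines the network up to its symmetries (Theorem 3.1). This holds even when $d'$ is much larger than $d$, so that the generator is nowhere injective. We then find the exact order of the Hellinger distance between nearby generators (Theorem 3.2), which gives the following optimal errors for the weights.

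| $d'-d$ | $<0$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|---|
| error | $0$ with high probability | $n^{-2}$ | $n^{-1}$ | $n^{-2/3}$ | $(n\log n)^{-1/2}$ | $n^{-1/2}$ |

Thus an estimator with a nondegenerate $\sqrt n$ limit has asymptotic efficiency zero whenever $d'\le d+3$. The loss of Saraceno et al. (2025) attains all the exponents in the table once the discriminator has unconstrained weights and slowly growing size (Theorem 3.4). It needs no density, bandwidth or knowledge of the regime.

The fast rates come from the folds of $G_\theta$ along the boundary of its range. The same exponents are classical for densities with a prescribed boundary singularity (Woodroofe, 1972; Ibragimov and Has'minskii, 1981). Two facts have to be established here: every change of weights other than a symmetry moves that boundary, and no more degenerate singularity of $G_\theta$ carries more information. For the first we use the transcendence theorem of Ax (1971), a dimension count familiar from exponential fields (Kirby, 2010), and a comparison of poles as in Fefferman (1994). For the second we use the flow method of Moser (1965), which is related to the Malliavin formula for the score (Corcuera and Kohatsu-Higa, 2011). Our analysis of the loss follows ideas from $\rho$-estimation (Baraud et al., 2017); see also Compton and Li (2026).

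Section 2 sets up the model and the objective. Section 3 treats uniqueness, the Hellinger distance, the minimax rates and the GAN estimator. Section 4 considers contamination, and Section 5 concludes.

## 2 Hellinger-type Loss

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathbb R^d$, $d\ge2$, and let $P_n$ be their empirical measure. We write $Pf=\int f\,dP$ and
$$H^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .$$
The model is not assumed to be dominated.

### 2.1 Generators

The latent variable has the uniform law $\mu$ on the unit sphere $\mathcal Z\subset\mathbb R^{d'+1}$, of dimension $d'\ge1$. Equivalently, it is a normalized Gaussian vector, as in Karras et al. (2018). For $L\ge1$, put
$$T_0=z,\qquad y_\ell=W_\ell T_{\ell-1}+b_\ell,\qquad T_\ell=\tanh y_\ell\in\mathbb R^{w_\ell}\quad(1\le\ell\le L),$$
$$G_\theta(z)=y_{L+1}=W_{L+1}T_L+b_{L+1}\in\mathbb R^d .$$
The parameter $\theta\in\mathbb R^p$ collects all the $W_\ell$ and $b_\ell$. We write $y$ and $T$ for the vectors of all $M=w_1+\dots+w_L$ hidden pre-activations and activations. Throughout, the architecture has no bottleneck:

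- **$(H_G)$** With $w_0=d'+1$, we have $w_\ell\ge\min(w_{\ell-1},2d'+1)$ for $1\le\ell\le L$.

The law $Q_\theta$ is unchanged by signed permutations of the units of a hidden layer, and by $W_1\mapsto W_1O$ with $O$ orthogonal. These *symmetries* form a compact group of linear isometries of $\mathbb R^p$. Errors are measured by
$$\Delta(\theta,\theta')=\min_{g\text{ a symmetry}}|\theta-g\theta'| .$$

Set $m=d'-d$ and $\kappa=\max\{(m+1)/2,0\}$. Put $\omega(0)=0$ and, for small $\delta>0$,
$$\omega(\delta)=\begin{cases}\delta^\kappa,&m\le2,\\ \delta^2\log(1/\delta),&m=3,\\ \delta^2,&m\ge4.\end{cases}$$

### 2.2 Objective function

For a discriminator $D:\mathbb R^d\to[0,1]$, the approximated Hellinger objective of Saraceno et al. (2025) is
$$\gamma_n(\theta,D)=P_nD^{1/2}\cdot Q_\theta(1-D)^{1/2}.$$
As in their theory, the latent expectation is exact. Given a compact $\Theta\subset\mathbb R^p$ and a class $\mathcal D$, a *Hellinger GAN estimator* is any $\hat\theta_n\in\Theta$ with
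$$\sup_{D\in\mathcal D}\gamma_n(\hat\theta_n,D)\le\inf_{\theta\in\Theta}\sup_{D\in\mathcal D}\gamma_n(\theta,D)+\frac1n. \tag{1}$$

Let $\operatorname{sig}$ be the logistic function. The class $\mathcal D_N$ consists of all $\operatorname{sig}\circ f$, where $f$ is a ReLU network with $N$ hidden layers of width $N$ and unconstrained weights.

**Remark 2.1.** The complete loss of Saraceno et al. (2025) is at most $1$, with equality at $D\equiv1$. Its supremum over $\mathcal D_N$ therefore does not depend on $\theta$, which is why we use $\gamma_n$.

## 3 Asymptotic Properties

Positive constants $c,C$ may change from line to line. They may depend on the architecture, on $\Theta$ and on a base point $\theta_*$.

The results rest on two geometric conditions. Let $J_\theta(z)$ be the derivative of $G_\theta$ along $\mathcal Z$, and let $h_\theta(u)=\max_z u^\top G_\theta(z)$.

**Definition 3.1.** A vector $u\ne0$ is *exposing* for $G_\theta$ if $u^\top G_\theta$ has a unique maximizer $z_u$, the Hessian there is nondegenerate, and $J_\theta(z_u)$ has rank $\min(d',d-1)$.

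This is the largest possible rank, because $u^\top J_\theta(z_u)=0$. The property is therefore open in $(\theta,u)$. Where it holds, $z_u$ is analytic and $\partial_\theta h_\theta(u)=u^\top\partial_\theta G_\theta(z_u)$. The two conditions at $\theta_*$ are:

- **$(H_T)$** The section $(u,z)\mapsto u^\top J_{\theta_*}(z)\in T_z^*\mathcal Z$ over $S^{d-1}\times\mathcal Z$ is transverse to the zero section.
- **$(H_B)$** The gradients $\partial_\theta h_{\theta_*}(u)$, with $u$ exposing, span the parameter space.

For networks, $(H_B)$ will hold once the directions of the symmetries are removed.

**Definition 3.2.** A parameter $\theta$ is *generic* if:

1. $W_1$ is injective and no $W_\ell$ has a zero entry;
2. the last coordinate vector $e_d$ is exposing, and the gradient of $e_d^\top G_\theta$ in $\mathbb R^{d'+1}$ is nonzero at $z_{e_d}$;
3. the germs at $e_d$ of the $M$ functions $u\mapsto y_{\ell,j}(z_u)$ are linearly independent over $\mathbb Q$ modulo constants;
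4. $(H_T)$ holds at $\theta$.

**Lemma 3.1.** *Almost every $\theta$ is generic, and the symmetries preserve genericity.*

The proof is in Appendix A.1.

### 3.1 Uniqueness

We use the following theorem of Ax (1971, Theorem 3). If holomorphic germs $f_1,\dots,f_s$ in $u\in\mathbb C^d$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}\mathbb C(f,e^f)\ge s+\operatorname{rank}(\partial f/\partial u).$$
Here $\operatorname{trdeg}$ is the transcendence degree over $\mathbb C$, and $e^f=(e^{f_1},\dots,e^{f_s})$. It follows that
$$\operatorname{trdeg}\mathbb C(u,f,e^f)\ge s+d. \tag{2}$$
Indeed, the enlarged family $(f,\tau u)$ satisfies the hypothesis for all but countably many $\tau\in\mathbb C$. The theorem gives it the bound $s+2d$, and removing the functions $e^{\tau u_i}$ costs at most $d$.

Fix a generic $\theta$. In this subsection $z=z_u$, $y$ and $T$ are germs of functions of $u$ at $e_d$, and $\mathbb K=\mathbb C(u,z,T)$. Define the backpropagated vectors
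$$S_{L+1}=u,\qquad S_\ell=\operatorname{diag}(1-T_\ell^2)\,W_{\ell+1}^\top S_{\ell+1}.$$
They are polynomials in $(u,T)$, even in each coordinate of $T$. The first-order condition on the sphere is
$$W_1^\top S_1=\lambda z, \tag{3}$$
where $\lambda\ne0$ by genericity.

**Lemma 3.2.** *The $d+M$ coordinates of $(u,T)$ are algebraically independent, and $\operatorname{trdeg}\mathbb K=d+M$. The coordinates of $(S_1,\dots,S_{L+1})$ are also algebraically independent, and $\lambda\notin\mathbb C(u,T)$.*

*Proof.* The field $\mathbb K$ contains $y$ and $e^{2y}=(1+T)/(1-T)$. Hence (2) gives $\operatorname{trdeg}\mathbb K\ge d+M$. By (3), $\lambda^2=|W_1^\top S_1|^2$, so $\mathbb K$ is algebraic over $\mathbb C(u,T)$. This proves the first assertion, and we may now treat $(u,T)$ as free variables.

By downward induction on $\ell$, there is a real point at which neither $T$ nor any $W_{\ell+1}^\top S_{\ell+1}$ has a zero entry. At that point the Jacobian of $(u,T)\mapsto(S_1,\dots,S_{L+1})$ is block triangular and invertible. The image thus contains an open set, which proves the second assertion.

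If $\lambda$ were rational in $(u,T)$, it would be a polynomial, since its square is one. The Hessian of $\lambda^2$ would then have rank at most one at each of its zeros. Take a real point where $T_1=(1,\dots,1)$ and $v=W_2^\top S_2$ has no zero entry. There $\lambda^2=0$, and its Hessian in $T_1$ is $8\operatorname{diag}(v)W_1W_1^\top\operatorname{diag}(v)$. This has rank $d'+1\ge2$, a contradiction. ∎

**Proposition 3.1.** *Let $\theta$ be generic. Suppose that the derivative of $h_\theta(u)$ in the direction $(\dot W_\ell,\dot b_\ell)_\ell$ vanishes for all $u$ near $e_d$. Then $\dot W_1=W_1\Omega$ with $\Omega$ skew-symmetric, and all other components of the direction vanish.*

*Proof.* By the chain rule and (3), the derivative equals
$$\Big(\sum_{\ell=2}^{L+1}S_\ell^\top\dot W_\ell T_{\ell-1}+\sum_{\ell=1}^{L+1}S_\ell^\top\dot b_\ell\Big)+\frac1\lambda\,S_1^\top\dot W_1W_1^\top S_1 .$$
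Since $\lambda\notin\mathbb C(u,T)$, the bracket and the coefficient of $1/\lambda$ both vanish as polynomials in $(u,T)$.

For $\ell\ge2$, the part of the bracket that is odd in $T_{\ell-1,j}$ is $(S_\ell^\top\dot W_\ell)_jT_{\ell-1,j}$. The independence of the $S_\ell$ gives $\dot W_\ell=0$ for $\ell\ge2$, then $\dot b_\ell=0$ for all $\ell$, and finally
$$\dot W_1W_1^\top+W_1\dot W_1^\top=0 .$$
Multiplying on the right by $W_1(W_1^\top W_1)^{-1}$ shows that $\dot W_1=W_1\Omega$ for some $\Omega$. Substituting back gives $\Omega+\Omega^\top=0$. ∎

**Proposition 3.2.** *If $\theta$ and $\theta'$ are generic and $h_\theta=h_{\theta'}$, then $\Delta(\theta,\theta')=0$.*

*Proof.* Primes refer to $\theta'$. The two networks have the same output germ, $x=\nabla_uh_\theta=y_{L+1}=y'_{L+1}$.

*Step 1: the pre-activations span the same space.* Let $\mathcal V$ and $\mathcal V'$ be the $\mathbb Q$-spans of $y$ and $y'$ modulo constants. Let $f_1,\dots,f_s$ be rational combinations of $y$ that form a basis of $\mathcal V\cap\mathcal V'$. Every element of $\mathbb F=\mathbb C(u,x,f,e^f)$ is algebraic over both $\mathbb K$ and $\mathbb K'$. Applying (2) to a basis of $\mathcal V+\mathcal V'$ therefore gives
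$$2M-s+d\le\operatorname{trdeg}(\mathbb K\mathbb K')\le2(M+d)-\operatorname{trdeg}\mathbb F .$$
So $\operatorname{trdeg}\mathbb F\le s+d$. By Lemma 3.2, the functions $(u,e^y)$ are algebraically independent, and hence so are $(u,e^f)$. Thus $\mathbb F$ is algebraic over $\mathbb C(u,e^f)$.

Let $\tau:\mathcal V\to\mathbb Q$ be a linear map that vanishes on $\mathcal V\cap\mathcal V'$. Define a $\mathbb C$-linear derivation of $\mathbb C(u,e^y)$ by
$$\partial u=0,\qquad\partial e^{y_{\ell,j}}=\tau(y_{\ell,j})\,e^{y_{\ell,j}},$$
and extend it to the algebraic closure. It annihilates $u$ and $e^f$, and therefore all of $\mathbb F$. If the first coordinate of $y_{\ell+1}$ lies in $\mathbb F$, where $\ell\ge1$, we obtain
$$0=\sum_j(W_{\ell+1})_{1j}\,\tau(y_{\ell,j})\,(1-T_{\ell,j}^2).$$
Hence $\tau(y_{\ell,j})=0$ for every $j$. As $\tau$ is arbitrary, all the $y_{\ell,j}$ lie in $\mathcal V\cap\mathcal V'$, and so in $\mathbb F$. Starting from $y_{L+1}=x$ and descending, we find $\mathcal V=\mathcal V'$.

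*Step 2: the hidden units agree.* By Step 1, $y'=Ry+r$ with $R\in GL_M(\mathbb Q)$ and $r$ real. Suppose that $y'_{\ell+1}=y_{\ell+1}$, which holds for $\ell=L$. Then
$$W_{\ell+1}\tanh y_\ell+b_{\ell+1}=W'_{\ell+1}\tanh y'_\ell+b'_{\ell+1}.$$
This is a rational identity in the algebraically independent functions $e^{y/q}$, where $q$ is a common denominator of $R$. It therefore holds with $y$ a free variable in $\mathbb C^M$.

The poles of the left side are the hyperplanes $y_{\ell,j}\in i\pi(\mathbb Z+\frac12)$, and those of the right side are the hyperplanes $y'_{\ell,j}\in i\pi(\mathbb Z+\frac12)$. There is no cancellation, because the weights are nonzero and no two rows of $R$ are proportional. So each $y'_{\ell,j}$ is a real affine function of a distinct coordinate of $y_\ell$, and this function maps $i\pi(\mathbb Z+\frac12)$ onto itself. It must be plus or minus the identity.

After a signed permutation of layer $\ell$ of $\theta'$, we have $y'_\ell=y_\ell$. Linear independence then gives $(W'_{\ell+1},b'_{\ell+1})=(W_{\ell+1},b_{\ell+1})$. By induction we reach
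$$W_1z+b_1=W_1'z'+b_1' .$$

*Step 3: the first layer.* Since $W_1'$ is injective, $z'=Oz+v$ for a constant real matrix $O$ and vector $v$. By (3) and Lemma 3.2, $\operatorname{trdeg}\mathbb C(z)\ge d'$. The complex sphere is irreducible of dimension $d'$, so every polynomial identity satisfied by the germ $z$ holds on all of $\mathcal Z$. In particular $W_1=W_1'O$, so $O$ is invertible, and $|Oz+v|^2=1$ on $\mathcal Z$. The odd part of the last identity gives $v=0$. Thus $O$ is orthogonal and $b_1=b_1'$. ∎

**Theorem 3.1 (Uniqueness).** *For almost every $\theta_*$, every $\theta\in\mathbb R^p$ such that $Q_\theta$ and $Q_{\theta_*}$ have the same support satisfies $\Delta(\theta,\theta_*)=0$.*

*Proof.* Equal supports give $h_\theta=h_{\theta_*}$. Let $B$ be the null set of non-generic parameters. By Proposition 3.2, it suffices to show that
$$B^+=\{\theta_*:\ h_{\theta_*}=h_\theta\text{ for some }\theta\in B\}$$
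is null.

Let $\mathcal L\subset\mathbb R^p$ be the subspace on which the top square block of $W_1$ is lower triangular, and let $p_0=\dim\mathcal L$. By the LQ decomposition, the action map $O(d'+1)\times\mathcal L\to\mathbb R^p$ is onto, and it is a local diffeomorphism wherever that block is invertible. So an invariant set is null exactly when its intersection with $\mathcal L$ is null in $\mathcal L$.

Take a generic point of $\mathcal L$ with invertible block. By Proposition 3.1, there are $u_1,\dots,u_{p_0}$ such that
$$\mathbf h:\mathcal L\to\mathbb R^{p_0},\qquad\mathbf h(\theta)=(h_\theta(u_i))_i,$$
is a diffeomorphism near this point. The map $\mathbf h$ is locally Lipschitz on all of $\mathcal L$, so $\mathbf h(B\cap\mathcal L)$ is null. Hence $B^+\cap\mathcal L$ is null near the chosen point. Countably many such neighborhoods cover almost all of $\mathcal L$. ∎

### 3.2 The Hellinger Distance between Generators

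The next three results do not use the network structure. They hold for any family $G_\theta(z)$ that is smooth in $(\theta,z)$, on any compact latent manifold without boundary whose law has a smooth positive density.

**Proposition 3.3.** *Assume $(H_T)$. For $\theta,\theta'$ near $\theta_*$ and $\delta=|\theta-\theta'|$,*
$$H^2(Q_\theta,Q_{\theta'})\le C\omega(\delta).$$
*The total variation distance is at most $C\sqrt\delta$ if $m=0$, $C\delta\log(1/\delta)$ if $m=1$, and $C\delta$ if $m\ge2$.*

*Proof.* The case $m<0$ is trivial, so let $m\ge0$. Put
$$\sigma(z)=\min_{|u|=1}|u^\top J_\theta(z)| .$$
This function is bounded and Lipschitz, uniformly in $\theta$.

By transversality and compactness, the set $\{(u,z):|u^\top J_\theta(z)|\le t\}$ has volume at most $Ct^{d'}$, uniformly for $\theta$ near $\theta_*$. If $\sigma(z)\le t\le1$, then $|u^\top J_\theta(z)|\le Ct$ on a cap of directions of volume at least $ct^{d-1}$. Fubini's theorem gives $\mu(\sigma\le t)\le Ct^{m+1}$, that is,
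$$\mu(\sigma^2\le s)\le Cs^\kappa\qquad(s>0). \tag{4}$$

Let $F=G_{\theta'}-G_\theta$, so that $\|F\|_{C^2}\le C\delta$. For $t\in[0,1]$, let $J_t$ be the derivative of $G_t=G_\theta+tF$. If $K$ is a large constant, the least singular value of $J_t$ is at least $\sigma/2$ on $\{\sigma^2>K\delta\}$. On that set define the vector field $v_t=-J_t^+F$, where $J^+=J^\top(JJ^\top)^{-1}$. The identity
$$d(J^+)=-J^+(dJ)J^++(I-J^+J)(dJ)^\top(JJ^\top)^{-1}$$
yields, with constants independent of $K$,
$$|v_t|\le C\delta/\sigma,\qquad|\operatorname{div}_\mu v_t|\le C\delta/\sigma^2 .$$

Along a trajectory $z_t$ of this field, $G_t(z_t)$ is constant and $\sigma^2(z_t)$ changes at speed at most $C\delta$. Enlarge $K$ so that this speed is at most $K\delta$. The time-one flow $\phi$ is then defined on $A=\{\sigma^2>2K\delta\}$, and $\sigma^2$ keeps at least half of its initial value along each trajectory. Running the flow backwards shows that $\phi(A)\supset\{\sigma^2>3K\delta\}$.

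We have $G_{\theta'}\circ\phi=G_\theta$ on $A$. The Jacobian determinant $\Lambda$ of $\phi$ with respect to $\mu$ satisfies $|\log\Lambda|\le C\delta/\sigma^2\le C$. Writing $\#$ for the push-forward,
$$Q_\theta=(G_\theta)_\#(\mu|_A)+\nu,\qquad Q_{\theta'}=(G_\theta)_\#(\Lambda\mu|_A)+\nu',$$
where $\nu$ and $\nu'$ are positive measures of mass at most $\mu(\sigma^2\le3K\delta)$. The squared Hellinger distance is subadditive and decreases under push-forward. Hence
$$\begin{aligned}H^2(Q_\theta,Q_{\theta'})&\le\int_A(1-\sqrt\Lambda)^2\,d\mu+2\mu(\sigma^2\le3K\delta)\\&\le C\int\min(1,\delta^2/\sigma^4)\,d\mu=2C\delta^2\int_\delta^\infty s^{-3}\mu(\sigma^2\le s)\,ds .\end{aligned}$$
Using (4) for $s\le1$ bounds this by $C\omega(\delta)$. For total variation, the same argument applies with the integrand $\min(1,\delta/\sigma^2)$. ∎

For the converse we describe $Q_\theta$ near the boundary of its support.

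**Lemma 3.3.** *Assume $(H_B)$. There are a ball around $\theta_*$, a constant $c_0>0$ and finitely many cubes with the following properties. Each cube is $U=[-\rho,\rho]^d$ in its own Euclidean coordinates $x=(x',x_d)$, and carries a smooth function $\beta_\theta(x')$ with $|\beta_\theta|\le\rho/8$. This function is analytic in $(\theta,x')$ when $G$ is analytic. For distinct $\theta,\theta'$ in the ball, with $\delta=|\theta-\theta'|$, one of the cubes satisfies (a) and (b), possibly after exchanging $\theta$ and $\theta'$.*

*(a) The support of $Q_{\theta'}$ misses $U\cap\{x_d>\beta_{\theta'}(x')\}$, while*
$$E=\{x\in\tfrac12U:\ x_d\ge\beta_{\theta'}(x')+c_0\delta/2\}$$
*has $Q_\theta(E)\ge c\delta^\kappa$.*

*(b) If $m\ge3$, both laws have densities on $U$. Wherever $t=\beta_{\theta'}(x')-x_d\ge\delta$, they satisfy*
$$q_{\theta'}\ge ct^{\kappa-1},\qquad q_\theta\ge(1+c\delta/t)\,q_{\theta'} .$$

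*Proof.* Let $u$ be a unit exposing vector at $\theta_*$. Choose coordinates with origin $G_{\theta_*}(z_u)$ and last axis $u$. The origin has the single preimage $z_u$. By compactness, $G_\theta^{-1}(U)$ lies in any prescribed neighborhood of $z_u$ when $\rho$ and $|\theta-\theta_*|$ are small.

If $m\ge0$, the first $d-1$ coordinates of $G_\theta$ form a submersion at $z_u$. Complete them to a chart $(x',v)$ with $v\in\mathbb R^{m+1}$. The last coordinate has a nondegenerate maximum in $v$, whose value we call $\beta_\theta(x')$. By the Morse lemma with parameters, $v$ can be chosen so that
$$G_\theta(x',v)=\big(x',\ \beta_\theta(x')-|v|^2\big).$$
Integrating over $v$ in polar coordinates shows that the density on $U$ vanishes for $x_d>\beta_\theta(x')$, and that otherwise
$$q_\theta(x)=a(\theta,x',t)\,t^{\kappa-1},\qquad t=\beta_\theta(x')-x_d>0. \tag{5}$$
The factor $a$ is bounded below and Lipschitz, since a spherical average of a smooth function is a smooth even function of the radius $\sqrt t$.

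If $m<0$, some $d'$ of the first $d-1$ coordinates of $G_\theta$ form a chart. The last coordinate is a function $\beta_\theta$ of these, so $Q_\theta|_U$ is carried by $\{x_d=\beta_\theta(x')\}$.

In both cases the implicit function theorem gives the stated regularity. Because $u^\top J_{\theta_*}(z_u)=0$, at the base point we have $\nabla_{x'}\beta=0$ and $\partial_\theta\beta=\partial_\theta h_{\theta_*}(u)$. The first equality allows us to arrange $|\beta_\theta|\le\rho/8$.

By $(H_B)$, choose finitely many $u$ and $c_0>0$ with $\max_u|\partial_\theta h_{\theta_*}(u)\cdot e|\ge2c_0$ for every unit vector $e$. Shrink the cubes and the ball until each $\partial_\theta\beta$ stays within $c_0$ of its value at the base point. Then, on one of the cubes and after a possible exchange,
$$c_0\delta\le\beta_\theta-\beta_{\theta'}\le C\delta .$$

For $m<0$ this gives $Q_\theta(E)=Q_\theta(\frac12U)\ge c$. For $m\ge0$, integrating (5) over $0<t\le c_0\delta/2$ proves (a). For (b), formula (5) gives
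$$\log(q_\theta/q_{\theta'})\ge(\kappa-1)\log(1+c_0\delta/t)-C\delta .$$
This is at least $c\delta/t$ for $\delta\le t\le2\rho$, provided $\rho$ is small. ∎

**Proposition 3.4.** *Assume $(H_B)$. For $\theta,\theta'$ near $\theta_*$, we have $H^2(Q_\theta,Q_{\theta'})\ge c\,\omega(|\theta-\theta'|)$.*

*Proof.* For $m\le2$, part (a) gives $H^2\ge Q_\theta(E)\ge c\delta^\kappa$. For $m\ge3$, part (b) gives $H^2\ge c\delta^2\int_\delta^{\rho/2}t^{\kappa-3}dt$. ∎

We return to networks.

**Theorem 3.2 (Hellinger distance).** *For every generic $\theta_*$, and all $\theta,\theta'$ near $\theta_*$,*
$$c\,\omega(\Delta(\theta,\theta'))\le H^2(Q_\theta,Q_{\theta'})\le C\,\omega(\Delta(\theta,\theta')).$$

*Proof.* For the upper bound, replace $\theta'$ by its symmetric copy nearest to $\theta$ and apply Proposition 3.3.

For the lower bound, let $\Sigma$ be the affine space through $\theta_*$ orthogonal to the orbit of $\theta_*$. The directions found in Proposition 3.1 are exactly those tangent to the orbit, so $(H_B)$ holds for the family indexed by $\Sigma$. The symmetries are isometries, so the copy of any parameter nearest to $\theta_*$ lies in $\Sigma$. The copies of $\theta$ and $\theta'$ obtained in this way are at least $\Delta(\theta,\theta')$ apart, and Proposition 3.4 applies to them. ∎

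**Corollary 3.1.** *At almost every parameter, the model is differentiable in quadratic mean if and only if $d'\ge d+4$. In that case, the kernel of the Fisher information consists exactly of the infinitesimal rotations of the latent sphere.*

*Proof.* If $m\le3$, then $\omega(\delta)/\delta^2\to\infty$, which excludes differentiability. If $m\ge4$, the critical points of $G_\theta$ form a null set by (4), so $Q_\theta$ has a density. Near a generic point, $\theta\mapsto\sqrt{q_\theta}\in L^2$ is Lipschitz. It is thus differentiable almost everywhere, by Rademacher's theorem for Hilbert-valued maps. The lower bound on $\Sigma$ identifies the kernel. ∎

### 3.3 Minimax Rates

We allow the data law to lie in a Hellinger neighborhood of the model, as in Beran (1977). Define
$$\mathcal R_n(\eta)=\inf_{\tilde\theta}\ \sup_{|\theta-\theta_*|\le r}\ \sup_{H(P,Q_\theta)\le\eta}\mathbb E_P\,\Delta(\tilde\theta,\theta),$$
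where the infimum is over all estimators.

**Theorem 3.3 (Minimax rates).** *Let $d'\ge d$ and let $\theta_*$ be generic. For each sufficiently small $r>0$, whenever $n^{-1}+\eta^2$ is small enough,*
$$c\,\omega^{-1}(n^{-1}+\eta^2)\le\mathcal R_n(\eta)\le C\,\omega^{-1}(n^{-1}+\eta^2).$$

For $\eta=0$ these are the five rates in the table. The case $d'<d$ is part of Theorem 3.4.

*Proof.* Put $\delta_n=\omega^{-1}(n^{-1}+\eta^2)$. For small $\delta$ and $0<s\le1$,
$$\omega(s\delta)\le s^{1/2}\omega(\delta). \tag{6}$$

For the lower bound, obtain $\theta_1$ from $\theta_*$ by shifting the output bias by a vector of length $c\delta_n$. The symmetries fix the output bias, so $\Delta(\theta_1,\theta_*)=c\delta_n$. For small $c$, Theorem 3.2 and (6) give
$$H^2(Q_{\theta_1},Q_{\theta_*})\le\max\{\eta^2,1/(4n)\}.$$
If the maximum is $\eta^2$, the law $P=Q_{\theta_*}$ is admissible for both parameters. Otherwise the two product laws are within total variation distance $1/2$. In either case, Le Cam's two-point argument gives the bound.

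For the upper bound we use the theorem on T-estimators of Birgé (2006), in the following form. Suppose that every Hellinger ball in a model can be covered by $e^{k}$ balls of half its radius. Then there is an estimator $\tilde Q$ with values in the model such that, for every $P$ and $t\ge1$,
$$H^2(P,\tilde Q)\le C\Big(\inf_QH^2(P,Q)+\frac{k+t}n\Big)$$
with probability at least $1-e^{-t}$.

Our model is parametrized by a ball in $\Sigma$, on which $H^2$ is comparable to $\omega(|\theta-\theta'|)$. By (6) and Euclidean covering, the hypothesis holds with a constant $k$. Thus $\omega(\Delta(\tilde\theta,\theta))\le Ct\,\omega(\delta_n)$ with probability at least $1-e^{-t}$. By (6) this implies $\Delta(\tilde\theta,\theta)\le Ct^2\delta_n$, and integrating the tail completes the proof. ∎

### 3.4 Rates of the Hellinger GAN

The estimator in the last proof uses the densities $q_\theta$. We now show that the adversarial estimator (1) does nearly as well without them.

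Call $\chi:\mathbb R^d\to[0,1]$ a *test* for $\mathcal D$ if $\operatorname{sig}(s\chi)\in\mathcal D$ for all $|s|\le1$. Define the pseudometric
$$\varrho(Q,Q')=\sup_{\chi\text{ a test}}\big|\sqrt{Q\chi}-\sqrt{Q'\chi}\big| .$$

**Lemma 3.4.** *Let $\mathcal D$ have pseudo-dimension at most $V$, where $V\ge1$. For $n\ge2$, $\theta\in\Theta$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\varrho^2(Q_{\hat\theta_n},Q_\theta)\le C\big(H^2(P,Q_\theta)+\zeta\big),\qquad\zeta=\frac{V\log n+t}n .$$

*Proof.* Put $a=\sqrt{2D}-1$, $b=\sqrt{2(1-D)}-1$, and
$$\Gamma_n(\vartheta)=\sup_{D\in\mathcal D}\{2\gamma_n(\vartheta,D)-1\}=\sup_{D\in\mathcal D}\{(1+P_na)(1+Q_\vartheta b)-1\}.$$

We first bound $\Gamma_n(\theta)$ from above. Write $H=H(P,Q_\theta)$ and $v=(P+Q_\theta)(a^2+b^2)$. Since $a+b=-(a^2+b^2)/2$, the Cauchy–Schwarz inequality gives
$$Pa+Q_\theta b=(P-Q_\theta)\frac{a-b}2-\frac v4\le H\sqrt v-\frac v4\le2H^2-\frac v8 .$$

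The functions $a$ are bounded by one and have pseudo-dimension at most $V$. For $s\ge1/n$, the maximal inequality for VC classes (Chernozhukov et al., 2014, Corollary 5.1) gives
$$\mathbb E\sup_{Pa^2\le s}|(P_n-P)a|\le C\Big(\sqrt{\frac{sV\log n}n}+\frac{V\log n}n\Big).$$
Apply Talagrand's concentration inequality and a union bound over dyadic $s\in[1/n,1]$. With probability at least $1-e^{-t}$, this gives $(P_n-P)a\le Pa^2/8+C\zeta$ for all $D$.

On that event, $l=P_na+Q_\theta b$ is at most $2H^2+C\zeta$. Moreover $l\in[-2,1]$, so
$$(1+P_na)(1+Q_\theta b)-1\le l+l^2/4\le\tfrac54\max(l,0).$$
Therefore
$$\Gamma_n(\theta)\le C(H^2+\zeta). \tag{7}$$

For a bound from below, take any $\vartheta$ and a test $\chi$, and put $x=P_n\chi$, $x'=Q_\vartheta\chi$. For $D=\operatorname{sig}(s\chi)$ we have $a=s\chi/4+O(s^2\chi)$ and $b=-s\chi/4+O(s^2\chi)$. So, for a universal $C_0\ge1$,
$$\Gamma_n(\vartheta)\ge s(x-x')/4-C_0s^2(x+x').$$
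Choose $s=(x-x')/(8C_0(x+x'))$, or $s=0$ if $x+x'=0$. Since $(x-x')^2\ge(x+x')(\sqrt x-\sqrt{x'})^2$, we obtain
$$\Gamma_n(\vartheta)\ge c\,\varrho^2(P_n,Q_\vartheta). \tag{8}$$
Apply (8) at $\theta$ and at $\hat\theta_n$. The result follows from (1), (7) and the triangle inequality. ∎

**Theorem 3.4 (Rates of the Hellinger GAN).** *For almost every $\theta_*$ and every compact $\Theta$ containing a neighborhood of it, there are positive constants $r,c,C,N_0$ with the following property. Let $|\theta-\theta_*|\le r$, $N\ge N_0$ and $t\ge1$, and suppose that*
$$\xi=H^2(P,Q_\theta)+\frac{N^4\log^2n+t}n\le c .$$
*Then, with probability at least $1-e^{-t}$, the estimator (1) with $\mathcal D=\mathcal D_N$ satisfies*
$$\Delta(\hat\theta_n,\theta)\le\begin{cases}C\,\xi^{1/\min(\kappa,2)}+Ce^{-cN^{1/d}},&d'\ge d,\\ Ce^{-cN^{1/d}},&d'<d.\end{cases}$$
*If $d'<d$ and $\mathcal D_N$ is enlarged by the functions $\operatorname{sig}(s\mathbf 1\{x\notin G_\vartheta(\mathcal Z)\})$, with $\vartheta\in\Theta$ and $|s|\le1$, then $\Delta(\hat\theta_n,\theta)=0$ with the same probability.*

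The choice $N=\lceil(\log n)^{d+1}\rceil$ matches Theorem 3.3 up to a power of $\log n$ in every regime. When $d'<d$, it gives an error smaller than every power of $1/n$.

*Proof.* Take $\theta_*$ generic and satisfying Theorem 3.1. A ReLU network with $W$ weights and $L'$ layers has pseudo-dimension $O(WL'\log W)$ (Bartlett et al., 2019). Hence $V\le CN^4\log N$. The additional functions form a family definable in the o-minimal structure $\mathbb R_{\exp}$ (Wilkie, 1996), so their pseudo-dimension is finite (Laskowski, 1992). For either class, Lemma 3.4 gives
$$\varrho^2(Q_{\hat\theta_n},Q_\theta)\le C\xi. \tag{9}$$

We first localize the estimator. Let $r_1$ be the radius of the ball that Lemma 3.3 provides in $\Sigma$. By Theorem 3.1, $Q_\vartheta\ne Q_{\theta_*}$ on the compact set $\{\vartheta\in\Theta:\Delta(\vartheta,\theta_*)\ge r_1\}$. The tent functions $(1-|x-x_0|_\infty/s)_+$ separate probability measures, and they are tests once $N_0$ is large. Their $Q_\vartheta$-integrals are continuous in $\vartheta$. By compactness, finitely many of them show that $\varrho(Q_\vartheta,Q_\theta)$ is bounded below on this set, uniformly for $|\theta-\theta_*|\le r$ with $r$ small. So (9) forces $\Delta(\hat\theta_n,\theta_*)<r_1$.

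Move $\theta$ and $\hat\theta_n$ into $\Sigma$ by symmetries, and let $\delta\ge\Delta(\hat\theta_n,\theta)$ be the distance between the copies. Assume $\delta>0$. Since $\varrho$ is symmetric, we may name the copies $\theta,\theta'$ in the order given by Lemma 3.3.

If $m\ge3$, take a fixed tent function $\chi$ supported in $U\cap\{x_d\le-\rho/2\}$. Part (b) gives $Q_\theta\chi-Q_{\theta'}\chi\ge c\delta$, so $\delta^2\le C\xi$ by (9).

If $m\le2$, then either $\delta\le Ce^{-cN^{1/d}}$, or Appendix A.2 supplies a test $\chi$ that equals one on $E$ and vanishes on the support of $Q_{\theta'}$. In the second case, part (a) and (9) give $\delta^\kappa\le C\xi$. For $m<0$ we have $\kappa=0$, so the second case is impossible when $\xi$ is small.

Finally, in the enlarged class the indicator of the complement of $G_{\theta'}(\mathcal Z)$ is such a test for every $\delta>0$. For $m<0$ this forces $\delta=0$. ∎

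## 4 Influence of Contamination

An influence function describes a bias that is linear in the contamination level $\varepsilon$. When $d'\le d$, the bias of the Hellinger GAN is of smaller order. The reason is that $\gamma_n$ is bounded however large the weights of the discriminator are.

**Proposition 4.1.** *Theorem 3.4 remains true, with $\xi+\varepsilon$ in place of $\xi$, if up to $\varepsilon n$ observations are replaced by arbitrary points that may depend on the sample.*

*Proof.* The replacement changes $\gamma_n$ by at most $\varepsilon$, uniformly in $(\vartheta,D)$. This adds $2\varepsilon$ to (7). Inequality (8) holds for every empirical measure, and the rest of the argument is unchanged. ∎

Thus the weights are recovered despite a small constant fraction of outliers when $d'<d$, and the asymptotic bias is $O(\varepsilon^2)$ when $d'=d$. To see that this is optimal, let $\mathcal R_n^{\mathrm{Hub}}(\varepsilon)$ be the minimax risk of Section 3.3, with $P$ now ranging over the laws $(1-\varepsilon)Q_\theta+\varepsilon R$ for arbitrary $R$.

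**Proposition 4.2.** *Let $\theta_*$ be generic and $r$ small. For large $n$ and small $\varepsilon$:*

- *if $d'=d$, then $\mathcal R_n^{\mathrm{Hub}}(\varepsilon)$ is of exact order $n^{-2}+\varepsilon^2$;*
- *if $d'=d+1$, it lies between $c(n^{-1}+\varepsilon/\log(1/\varepsilon))$ and $C(n^{-1}+\varepsilon)$;*
- *if $d'\ge d+2$, it is at least $c\varepsilon$.*

*Proof.* Contaminated laws satisfy $H^2(P,Q_\theta)\le2\varepsilon$. Theorem 3.3 therefore gives the upper bounds and, with $\eta=0$, the terms in $n$ of the lower bounds.

If $Q$ and $Q'$ are within total variation distance $\varepsilon$, the measure $(1-\varepsilon)\max(Q,Q')$ has mass at most one. Some probability measure is then a contamination of both. Shift the output bias by $c\varepsilon^2$, $c\varepsilon/\log(1/\varepsilon)$ or $c\varepsilon$, respectively, and apply the total variation bounds of Proposition 3.3. ∎

For $d'\ge d+2$, we claim near-optimality of the GAN only over Hellinger neighborhoods, and not over these smaller gross-error neighborhoods.

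## 5 Conclusion

Almost every deep tanh generator without a bottleneck, on a spherical latent space, is identified by its output distribution. The difficulty of estimating its weights is governed by the single integer $d'-d$. The model has finite Fisher information exactly when $d'-d\ge4$. Below that threshold, observations near the boundary of the support allow faster rates, and the Hellinger-type loss lets a neural discriminator exploit them in the presence of outliers.

The constants depend on the true network and are not explicit. The results concern solutions of the minimax problem and make no claim about gradient training. Compactness of the latent space is also used in an essential way: with unnormalized Gaussian noise a generator may have no fold at all, as for a normalizing flow, and the table need not apply. That case, and the limit distributions for $0\le d'-d\le3$, are not treated here.

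## Appendix A

### A.1 Proof of Lemma 3.1

Invariance is immediate, and condition 1 holds almost everywhere because $w_1\ge d'+1$. For the other conditions we choose the weights layer by layer and use Fubini's theorem.

*Hidden layers.* For almost all hidden weights, each map $z\mapsto T_\ell(z)$ is injective on $\mathcal Z$, and its Jacobian in $\mathbb R^{d'+1}$ is injective at every point of $\mathcal Z$. Suppose this holds for $\ell-1$. If $w_\ell\ge w_{\ell-1}$, almost every $W_\ell$ is injective. Otherwise $w_\ell\ge2d'+1$. The secants of $T_{\ell-1}$, and the images of unit vectors under its Jacobian, are nonzero vectors parametrized by manifolds of dimension $2d'$. The matrices that annihilate a given nonzero vector have codimension $w_\ell>2d'$, so almost every $W_\ell$ annihilates none of them.

Also, for almost all hidden weights, $f_q=q^\top y$ is nonconstant on $\mathcal Z$ for every nonzero $q\in\mathbb Q^M$. Indeed, let $\ell$ be the last layer with $q_\ell\ne0$. Then $f_q$ equals $q_\ell^\top W_\ell T_{\ell-1}$ plus terms that do not involve $W_\ell$, and $T_{\ell-1}$ is nonconstant. Being analytic, $f_q$ then has a null set of critical points.

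*Last row of the output layer.* Fix such hidden weights, write $\Phi=T_L$, and let $a$ be the last row of $W_{L+1}$. The convex function $a\mapsto\max_za^\top\Phi(z)$ is differentiable almost everywhere. So the maximizer $z(a)$ is unique for almost every $a$, and by Sard's theorem it is nondegenerate. The vectors $a$ for which the gradient of $a^\top\Phi$ in $\mathbb R^{d'+1}$ vanishes somewhere on $\mathcal Z$ are the image of a manifold of dimension $d'+w_L-(d'+1)<w_L$. They form a null set.

Differentiating the first-order condition shows that $a\mapsto z(a)$ is a submersion, because $\Phi$ is an immersion. Hence, for almost every $a$, we have $\nabla_af_q(z(a))\ne0$ for all nonzero $q\in\mathbb Q^M$.

*Remaining rows.* Fix such an $a$. For almost every choice of the other $d-1$ rows, $J_\theta(z(a))$ has rank $\min(d',d-1)$, which completes condition 2. Since $z_u=z(W_{L+1}^\top u)$, the derivative of $f_q(z_u)$ in $u_1$ at $e_d$ is the inner product of $\nabla_af_q(z(a))$ with the first row of $W_{L+1}$. For almost every first row it is nonzero for all $q\neq0$. This gives condition 3, and it is where $d\ge2$ is needed.

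Finally, the map $W_{L+1}\mapsto u^\top J_\theta(z)\in T_z^*\mathcal Z$ is linear and onto for every $(u,z)$. The parametric transversality theorem gives $(H_T)$ for almost every $W_{L+1}$. ∎

### A.2 A ReLU test for the boundary

We use the notation of Lemma 3.3. The function $\beta_\vartheta(x')$ is jointly analytic. If the cubes and the ball are taken small enough, its Taylor coefficients $c_\nu$ in the variable $x'/\rho$ satisfy $\sum_\nu|c_\nu|2^{|\nu|}\le C$, uniformly in $\vartheta$. Truncation at degree $k$ leaves $O(k^{d-1})$ monomials and an error of at most $C2^{-k}$.

A ReLU network of bounded width and depth $O(k)$ multiplies two numbers in $[-1,1]$ with error at most $2^{-k}$ (Yarotsky, 2017, Proposition 3). Compute the monomials in parallel, clipping each product to $[-1,1]$. This gives a network $\tilde\beta$ of width $O(k^{d-1})$ and depth $O(k^2)$ with $|\tilde\beta-\beta_{\theta'}|\le Ck2^{-k}$ on $[-\rho,\rho]^{d-1}$.

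Take $k=\lfloor cN^{1/d}\rfloor$. If $\delta>Ce^{-cN^{1/d}}$, with suitable constants, the error is at most $c_0\delta/8$. Let $\chi_U=\min\{1,(2-2|x|_\infty/\rho)_+\}$, which equals one on $\frac12U$ and vanishes outside $U$. Put
$$\chi(x)=\min\Big\{\chi_U(x),\ \frac4{c_0\delta}\Big(x_d-\tilde\beta(x')-\frac{c_0\delta}8\Big)_+\Big\}.$$
This is a ReLU network of width and depth at most $N$, so it is a test for $\mathcal D_N$. It equals one on $E$. It vanishes outside $U$ and on $U\cap\{x_d\le\beta_{\theta'}(x')\}$, and hence on the support of $Q_{\theta'}$. ∎
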